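# Is maximum clique easy in parallel when the clique-core gap is small?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walteros and Buchanan showed that the maximum clique problem is easy when the clique-core gap $g:=(d+1)-\omega$ is small, where $d$ is the degeneracy and $\omega$ is the clique number. Their algorithm starts from a degeneracy ordering, and finding one is P-hard, even when $g=0$. Are these easy instances therefore inherently sequential? We show that they are not. We give a Monte Carlo algorithm that, with high probability, finds a maximum clique of a graph with $n$ vertices and $m\ge1$ edges using $\tilde O(n+m+1.28^g\,m/d)$ work and $(g+\log n)^{O(1)}$ depth. When $g\le 2.8\log_2 d$, the work is nearly linear and the depth is polylogarithmic. A deterministic variant, with polynomially more work, puts the problem in NC when $g=O(\log n)$. Neither algorithm is given $g$ or computes it. In fact, distinguishing $g=0$ from $g=1$ is P-complete, so the gap can be exploited in parallel although, unless P = NC, it cannot be computed in NC.

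**Keywords:** maximum clique; degeneracy; clique-core gap; parallel algorithms; NC; P-completeness; fixed-parameter tractable.

## 1 Introduction

Many large real-life graphs have a clique number $\omega$ that nearly meets the upper bound $d+1$ given by the degeneracy. Walteros & Buchanan (2020) called the difference $g:=(d+1)-\omega$ the *clique-core gap*. They solved the maximum clique problem in time $1.28^g n^{O(1)}$, and in time $O(dm)$ for constant $g$. Their algorithm first computes a minimum degree (MD) ordering of the entire graph. It then solves a small vertex cover problem in the right-neighborhood of each vertex.

The second phase consists of independent subproblems, but the first removes one vertex at a time. Table 1 shows the effect. On the four instances with small gap, the ordering takes most of the time, and eight threads do hardly better than one.

Table 1: Times in seconds, from Tables 5 and 9 of Walteros & Buchanan (2020).

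| Graph | $g$ | MD ordering | Total, 1 thread | Total, 8 threads |
|---|---|---|---|---|
| web-BerkStan | 1 | 0.25 | 0.25 | 0.26 |
| web-Google | 1 | 0.33 | 0.33 | 0.34 |
| 333SP | 1 | 1.10 | 1.49 | 1.43 |
| eu-2005 | 2 | 0.47 | 0.50 | 0.50 |
| com-Orkut | 203 | 13.10 | 302.99 | 112.08 |

This obstacle goes beyond one implementation. It is P-hard to approximate the degeneracy within any constant factor below two (Anderson & Mayr 1984). An approximate ordering is also a poor substitute: an error of a factor of two can raise the vertex cover parameter from $g$ to about $d$.

Is a small gap, then, an advantage for sequential algorithms only? Or can a maximum clique be found without ever peeling the graph down to its cores? In this paper, we show that it can. Our Monte Carlo algorithm succeeds with high probability using

$$\tilde O\!\left(n+m+1.28^g\,\frac md\right)\ \text{work}\qquad\text{and}\qquad (g+\log n)^{O(1)}\ \text{depth}.$$

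For constant $g$ the work is $\tilde O(n+m)$, so the low depth costs at most polylogarithmic factors in work. To our knowledge, the problem was not previously known to be in NC or RNC, even for $g=0$.

The idea is to locate the maximum cliques with increasing precision. At precision $r$, we hold a family of cliques, each within $r$ vertices of the target size and each with a list of vertices that might improve it. One step refines the precision but enlarges the family. A second step shrinks the family by merging similar cliques. The degeneracy ordering of the graph appears only in the analysis, where it shows that the merged family is small.

**Our Contributions.** Section 2 reviews earlier work and shows that testing whether $g=0$ is P-complete, even when $g\le1$. Section 3 gives the algorithm and proves the bounds above (Theorem 2). Section 4 gives two variants. The first is deterministic and uses $1.28^g n^{O(1)}$ work and $(g+\log n)^{O(1)}$ depth (Theorem 3). The second uses $\tilde O(n+m)$ work and polylogarithmic depth on every graph, and with high probability finds a clique of size at least $\omega-12(g+1)$ (Theorem 4). Section 5 concludes. The results are theoretical: we have not optimized the logarithmic factors, and we report no experiments.

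## 2 Background

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. We write $N[v]$ for the closed neighborhood of $v$, $G[S]$ for the subgraph induced by $S$, and $\overline G[S]$ for its complement. The *non-neighbors* of $v$ are the vertices outside $N[v]$. A $k$-clique is a clique with $k$ vertices.

We use the PRAM model, in which *work* is the total number of operations and *depth* is the parallel time. The notation $\tilde O$ hides powers of $\log n$. An event holds *with high probability* (whp) if it fails with probability at most $n^{-c}$, where the constant $c$ can be made as large as desired. Sets are stored as sorted arrays. Thus a membership or adjacency query takes $\tilde O(1)$ work, and sorting, filtering, and taking unions need nearly linear work and $\tilde O(1)$ depth. Ties are always broken by vertex label.

### 2.1 Degeneracy and Coarse Orderings

The degeneracy $d$ is the largest minimum degree of a subgraph of $G$. Given a vertex ordering, $N^+[v]$ consists of $v$ and its later neighbors, and the *right-degree* of $v$ is $|N^+[v]|-1$. Every ordering has a right-degree of at least $d$. A *degeneracy ordering* has all right-degrees at most $d$. Repeatedly removing a vertex of minimum degree produces one (Matula & Beck 1983).

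A weaker ordering is easy to find in parallel; see, e.g., Barenboim & Elkin (2010).

**Lemma 1 (coarse ordering)** *For a graph of degeneracy $d$, an ordering with right-degrees at most $4d$ can be found deterministically with nearly linear work and $\tilde O(1)$ depth.*

To obtain it, repeatedly remove all vertices whose degree is at most twice the current average degree. The average is at most $2d$, and each round removes at least half of the vertices. We call the result the *coarse ordering*.

### 2.2 Parallel Algorithms for Cliques

Parallel solvers such as those of Rossi et al. (2015) and Vandierendonck (2025) are fast on real-life graphs, but have no polylogarithmic depth guarantee. Provable bounds for listing $k$-cliques were given by Shi et al. (2021) and Gianinazzi et al. (2021). With an approximate ordering, the latter obtain depth $O(k\log n+\log^2n)$ and work $O\big(km(((2+\varepsilon)d+3-k)/2)^{k-2}\big)$. This work bound is $d^{\Theta(d)}m$ when $k=d+1$.

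Gianinazzi et al. also propose a hybrid method that orders each approximate right-neighborhood exactly. It avoids this blow-up, but its depth bound is $O(d+k\log n+\log^2n)$, and $d$ can be of order $\sqrt m$. We borrow this two-level use of orderings and apply it at a sequence of scales.

Maximum clique is in NC on chordal graphs (Naor et al. 1989), all of which have $g=0$. Graphs with $g=0$ have far less structure, since any graph becomes one when a large disjoint clique is added. Parallel parameterized algorithms are known for vertex cover (Bannach et al. 2015) and for computing $k$-cores in graphs of bounded treewidth (Couto & Fernandes 2026).

Our grouping of similar cliques resembles the sparse–dense decompositions used in coloring (Reed 1998, Assadi et al. 2019). Those concern cliques whose size is near the *maximum degree*, and they produce disjoint clusters. Cliques whose size is near the degeneracy can overlap in long chains, as Section 3.1 shows.

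### 2.3 Subroutines

A maximal matching can be found with nearly linear work and $\tilde O(1)$ depth whp (Israeli & Itai 1986). Maximal matchings and maximal independent sets can also be found deterministically in NC (Luby 1986). We need two more tools.

**Lemma 2 (Buss & Goldsmith 1993, Chen et al. 2010)** *Given a graph $H$ on at most $n$ vertices, one can deterministically find a vertex cover of size at most $q$, or determine that none exists, with $\tilde O(|V(H)|+|E(H)|)+1.2738^q(q+1)^{O(1)}$ work and $(q+\log n)^{O(1)}$ depth.*

These algorithms are usually stated sequentially. However, the Buss kernel requires only degree counts and filtering, and it leaves a graph of size $O(q^2)$. The algorithm of Chen et al. is a search tree with $O(1.2738^q)$ leaves, height $O(q)$, and polynomial work per node, and its branches can be explored simultaneously. We use Lemma 2 as a black box. A smaller base is known sequentially (Harris & Narayanaswamy 2024), and any improvement to Lemma 2 carries over to our bounds.

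**Lemma 3 (Miller et al. 2015)** *Let $\Gamma$ be a graph with $n^{O(1)}$ nodes. Whp, using $\tilde O(n+|V(\Gamma)|+|E(\Gamma)|)$ work and $\tilde O(1)$ depth, one can partition its nodes into groups so that any two nodes of a group are at distance $O(\log n)$, and every ball of radius 2 meets $O(\log n)$ groups.*

This is the exponential start time clustering of Miller et al. (2013). The statement follows from Lemmas 2.1 and 2.2 of Miller et al. (2015) with $\beta=1/2$, after padding $\Gamma$ with $n$ isolated nodes.

### 2.4 Limitations of Parallel Peeling

One might hope that a small gap makes the ordering itself easy to compute. It does not.

**Proposition 1** *Deciding whether $g=0$ is P-complete, even for graphs with $g\le1$. Unless P = NC, no NC algorithm finds a degeneracy ordering of every graph with $g=0$.*

*Proof.* Membership in P is due to Walteros & Buchanan (2020). Deciding whether a graph $H$ has a subgraph of minimum degree at least 3 is P-complete (Anderson & Mayr 1984). We may assume that $H$ has an edge. Form $G$ by replacing each edge $uv$ with four new vertices $a,b,x,y$ and the seven edges $ua,ax,ay,xy,xb,yb,bv$.

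The new vertices have degree 3 and the old ones are pairwise nonadjacent, so $d\le3$. Also $\omega=3$, so $g=d-2\in\{0,1\}$. A subgraph of minimum degree at least 3 that contains one of $a,b,x,y$ must contain all seven edges. Hence $G$ has such a subgraph if and only if $H$ does. This proves the first claim.

For the second, run the supposed algorithm on $G$ within its resource bounds. Its output is an ordering with right-degrees at most 2 if and only if $g=0$. □

## 3 A Parallel Algorithm for Maximum Clique

We first give a procedure **test**$(G,k,p)$, where $2\le k\le n$ and $p\ge0$ are integers. It returns a $k$-clique, "no," or "abort." It is designed to decide whether $G$ has a $k$-clique under the promise

$$d\le k-1+p. \tag{1}$$

It cannot check this promise, so its "no" answers must be reliable even when (1) fails.

**Definition 1 (cell)** *An $r$-cell is a pair $(Q,X)$ of disjoint vertex sets such that $Q$ is a clique, $k-r\le|Q|<k$, and every vertex of $X$ has at most $r$ non-neighbors in $Q$. Its weight is $r+|X|$. It covers the subsets of $Q\cup X$. The distance between cells $(Q,X)$ and $(Q',X')$ is $|Q\,\triangle\,Q'|$.*

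There are three subroutines. If any of them aborts, so does **test**. The first peels a vertex set in batches of size $\delta$ and defines some subsets, called *windows*. A window is listed explicitly only when it is used.

**peel**$(T,\delta)$

1. let $S:=T$ and $b:=k+p+\delta-1$;
2. while $|S|>b$ do
   - (a) let $B$ consist of the $\delta$ vertices of smallest degree in $G[S]$;
   - (b) define the window of each $w\in B$ to be $N[w]\cap S$, and abort if one has more than $b$ vertices;
   - (c) remove $B$ from $S$;
3. define the *last window* to be $S$.

The second subroutine replaces a cell by more precise ones.

**split**$(Q,X,\delta)$

1. compute the coarse ordering of $G[X]$;
2. mark each vertex of $Q\cup X$ independently with probability $\min\{1,c\ln n/\delta\}$, for a large constant $c$;
3. form the pair $(T_0,P_0):=(Q,\,Q\cup X)$ and, for each marked $u\in X$, the pair
$$T_u:=Q\cup N^+[u],\qquad P_u:=Q\cup(N[u]\cap X),$$
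where $N^+[u]\subseteq X$ refers to the ordering from step 1;
4. for all these pairs $(T,P)$ in parallel, run **peel**$(T,\delta)$; then, for each $W$ that is the last window or the window of a marked vertex, do in parallel
   - (a) find a maximal matching of $\overline G[W]$, and let $Q'$ be the clique of unmatched vertices;
   - (b) if $|Q'|\ge k$, end **test** and return $k$ of its vertices;
   - (c) if $|Q'|\ge k-6\delta$, output $(Q',X')$, where $X'$ consists of the vertices of $P\setminus Q'$ with at most $6\delta$ non-neighbors in $Q'$.

The third subroutine combines nearby cells. Its first two steps use the bit sampling of Indyk & Motwani (1998), with one star per bucket as in Har-Peled et al. (2013).

**merge**$(\mathcal F,s)$

1. draw $\Theta(\log n)$ independent sets $Z$, each containing every vertex independently with probability $1/(16s)$;
2. build a graph $\Gamma$ on the cells of $\mathcal F$: for each $Z$, sort the cells $(Q,X)$ into buckets according to $Q\cap Z$, and connect each bucket by a star;
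3. partition $\Gamma$ into groups by Lemma 3;
4. for each group, let $Q^*$ be the clique of one member, let $U$ be the union of $Q\cup X$ over all members, and output $(Q^*,U\setminus Q^*)$.

In the main procedure, $\lambda=\Theta(\log^2n)$ is the integer from Lemma 8 below.

**test**$(G,k,p)$

1. compute the coarse ordering of $G$, and abort if some right-degree exceeds $4(k-1+p)$;
2. let $V'$ be the set of vertices of degree at least $k-1$, and let $n':=|V'|$; if $n'<k$, return "no";
3. let $r:=k$ and $\mathcal F:=\{(\emptyset,V')\}$;
4. while $\delta:=\lfloor r/(2\lambda)\rfloor$ is greater than $p$ do
   - (a) replace all cells $(Q,X)\in\mathcal F$, in parallel, by the outputs of **split**$(Q,X,\delta)$;
   - (b) let $\mathcal F:=$ **merge**$(\mathcal F,6\delta)$ and $r:=\lambda\delta$;
5. for all $(Q,X)\in\mathcal F$ in parallel, compute the coarse ordering of $G[X]$; then, for all $u\in X$, do in parallel
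   - (a) run **peel**$(Q\cup N^+[u],1)$;
   - (b) for all windows $W$ with $|W|\ge k$, look for a vertex cover of $\overline G[W]$ of size at most $|W|-k$; if one is found, return $k$ vertices of $W$ outside it;
6. return "no."

The procedure runs under a clock. It aborts if its work or depth exceeds the bounds (3) below, which involve only known quantities.

### 3.1 Illustration of the Algorithm

Let $G$ have vertices $1,\dots,n$, with $i$ adjacent to $j$ when $0<|i-j|\le d$, where $n$ is much larger than $d$. Its maximum cliques are the intervals of $k=d+1$ vertices, and $g=0$. Removing all vertices of degree at most $d$ at once deletes only the two ends, so such peeling takes about $n/2$ rounds.

Nevertheless, the maximum cliques have a short description at every scale $r\le d/2$. For each multiple $a$ of $r$ with $0\le a<n-d$, let $Q=\{a+1,\dots,a+d\}$, and let $X$ consist of the next $r$ vertices, or as many as remain. These $r$-cells cover all maximum cliques. There are about $n/r$ of them, so their total weight is about $2n$, whatever $r$ is.

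The cells overlap heavily, as a typical vertex lies in about $d/r$ of them. However, each vertex is among the *first* $2r$ vertices of at most two. Lemmas 7 and 8 extend this count to every graph satisfying (1).

### 3.2 Analysis of the Algorithm

All cells lie in $G[V']$, whose degeneracy is at most $d$. We first show that $G[X]$ is sparse. As a result, the coarse ordering of $G[X]$ has right-degrees $O(r+p)$, however large $d$ is.

**Lemma 4** *If (1) holds and $(Q,X)$ is an $r$-cell, then $G[X]$ has degeneracy at most $6r+2p$.*

*Proof.* Let $Y\subseteq X$ be nonempty, and let $t<|Y|$ be the minimum degree of $G[Y]$. Let $B$ be the set of vertices of $Q$ with more than $|Y|/2$ non-neighbors in $Y$. There are at most $r|Y|$ nonadjacent pairs between $Q$ and $Y$, so $|B|\le2r$ and $|Q\setminus B|\ge k-3r$.

In $G[Y\cup(Q\setminus B)]$, each vertex of $Y$ has degree at least $t+k-4r$, and each vertex of $Q\setminus B$ has degree at least $k-3r-1+t/2$. Some vertex has degree at most $d\le k-1+p$. In either case, $t\le6r+2p$. □

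In the next lemma, the vertices of one batch are regarded as removed in order of their labels.

**Lemma 5** *Let $T=Q\cup Y$, where $Q$ is a clique with $|Q|<k$, and consider* **peel**$(T,\delta)$.

1. *If (1) holds, it does not abort.*
2. *If $K\subseteq T$ is a clique and $w$ is the $j$-th vertex of $K$ to be removed, then the window of $w$ omits at most $j-1$ vertices of $K$.*
3. *It removes at most $|Y|$ vertices, in at most $|Y|/\delta$ iterations. Each iteration, and the construction of $\overline G[W]$ for any one window $W$, takes $\tilde O((|Y|+1)(k+|Y|))$ work and $\tilde O(1)$ depth.*

*Proof.* Each of the first $\delta$ vertices in a degeneracy ordering of $G[S]$ has degree at most $d+\delta-1$ in $G[S]$. The same bound therefore holds for the $\delta$ vertices of smallest degree. Under (1), their windows have at most $d+\delta\le b$ vertices. This proves claim 1.

For claim 2, the window of $w$ contains every vertex of $K$ that was not removed in an earlier batch.

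For claim 3, every iteration leaves more than $b-\delta\ge k-1\ge|Q|$ vertices, so at most $|Y|$ are removed. Every edge of $\overline G[T]$ has an endpoint in $Y$, so $|Y||T|$ adjacency queries list them all. The degrees in $G[S]$ and the graphs $\overline G[W]$ are obtained by filtering this list. □

**Lemma 6** *Let $p<\delta$, and let $Q$ be a clique with $|Q|<k$. Every output of* **split**$(Q,X,\delta)$ *is a $6\delta$-cell. Moreover:*

1. *For any fixed $k$-clique $K\subseteq Q\cup X$, whp the call aborts, returns a $k$-clique, or outputs a cell that covers $K$. This does not require (1).*
2. *Suppose that (1) holds, $(Q,X)$ is an $r$-cell, $\delta\le r\le k$, and $r/\delta=\tilde O(1)$. Then the call does not abort, and whp it takes $\tilde O(k(r+|X|))$ work and $\tilde O(1)$ depth.*

*Proof.* The outputs are $6\delta$-cells by steps 4(b) and 4(c). For every $u\in X$, the set $T_u$ and the run of **peel**$(T_u,\delta)$ can be defined without reference to the marks. We use this in both parts.

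First we prove claim 1. A fixed set of $\delta$ vertices contains a marked vertex with probability at least $1-n^{-c}$. By a union bound, we may assume that each of the following sets contains one, whenever the set exists:

- the first $\delta$ vertices of $K\cap X$ in the coarse ordering;
- for each $u\in X$, the first $\delta$ vertices of $K$ removed by **peel**$(T_u,\delta)$.

Suppose that the call neither aborts nor returns a $k$-clique. If $|K\cap X|<\delta$, take $(T,P)=(T_0,P_0)$. Otherwise take $(T,P)=(T_u,P_u)$, where $u$ is a marked vertex among the first $\delta$ vertices of $K\cap X$. In both cases,

$$K\subseteq P\qquad\text{and}\qquad|K\setminus T|<\delta .$$

If **peel**$(T,\delta)$ removes fewer than $\delta$ vertices of $K$, let $W$ be the last window. Otherwise let $W$ be the window of a marked vertex among the first $\delta$ vertices of $K$ that it removes. In the latter case, apply Lemma 5 to the clique $K\cap T$. Either way, $|K\setminus W|\le2\delta$. Since there was no abort, $|W|\le b\le k+2\delta$, and so $|W\setminus K|\le4\delta$.

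Every edge of $\overline G[W]$ has an endpoint in $W\setminus K$. Thus the matching has at most $4\delta$ edges, each containing at most one vertex of $K$. It follows that $|Q'|\ge k-6\delta$, so a cell $(Q',X')$ is output. A vertex of $K\setminus Q'$ belongs to $P$, and its non-neighbors in $Q'$ all lie in $W\setminus K$. It therefore belongs to $X'$, and the cell covers $K$.

Now we prove claim 2. There is no abort, by Lemma 5. To construct $G[X]$, scan the right-neighbors of each vertex of $X$ in the ordering from step 1 of **test**. There are at most $4(k-1+p)\le8k$ per vertex, so this takes $\tilde O(k|X|)$ work. By Lemmas 1 and 4, the coarse ordering of $G[X]$ has right-degrees at most $32r$.

By the Chernoff bound, a fixed set $A$ contains $O((1+|A|/\delta)\log n)$ marked vertices whp. Since $r/\delta=\tilde O(1)$, the following all hold whp:

- $X$ contains $\tilde O(1+|X|/r)$ marked vertices;
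- each set $N^+[v]$, for $v\in X$, contains $\tilde O(1)$ marked vertices;
- each run of **peel** removes $\tilde O(1)$ marked vertices, because it removes $O(r)$ vertices in all.

The first fact bounds the number of edges from marked vertices to later vertices of $X$. The second bounds the number of edges from marked vertices to earlier ones. Together they give

$$\sum_{u\in X\text{ marked}}\big(r+\deg_{G[X]}(u)\big)=\tilde O(r+|X|). \tag{2}$$

Consider a pair $(T_u,P_u)$. Peeling it takes $O(r/\delta)=\tilde O(1)$ iterations, and by the third fact only $\tilde O(1)$ windows are used. By Lemma 5, the peeling and the matchings take $\tilde O(rk)$ work. When step 4(c) produces a cell, we have $Q'\subseteq P_u$ and $|Q'|\ge k-6\delta$, so

$$|P_u\setminus Q'|\le\deg_{G[X]}(u)+6\delta .$$

Each of these vertices is checked against $Q'$ with $\tilde O(k)$ work. Thus the pair costs $\tilde O(k(r+\deg_{G[X]}(u)))$. The pair $(T_0,P_0)$ costs $\tilde O(k(1+|X|))$. Summing with (2) gives the work bound. The pairs are processed simultaneously, each in depth $\tilde O(1)$. □

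Splitting can multiply the size of the family by a polylogarithmic factor, which is too much to allow in every round. The next two lemmas show that merging restores a bound that does not depend on the previous size.

Fix a degeneracy ordering of $G[V']$. In Lemmas 7 and 8, $N^+[v]$ refers to this ordering, which the algorithm never computes.

**Definition 2 (head)** *A vertex $v\in Q\cup X$ is a head of the $s$-cell $(Q,X)$ if fewer than $2s$ vertices of $Q$ precede it in the degeneracy ordering.*

**Lemma 7** *Suppose that (1) holds and $p<s\le k/3$. Let $(Q,X)$ be an $s$-cell.*

1. *It has at least $2s$ heads, and every head $v$ satisfies $|N^+[v]\setminus Q|\le5s$.*
2. *Any $s$-cell that shares a head with it is at distance at most $16s$ from it.*
3. *Every vertex of $Q\cup X$ that is not a head lies in $N^+[v]$ for at least $s$ heads $v$.*

*Proof.* We have $|Q|\ge k-s\ge2s$. Let $F$ consist of the first $2s$ vertices of $Q$. All of them are heads.

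Let $v$ be any head. A vertex of $Q\setminus N^+[v]$ either precedes $v$ or is a non-neighbor of $v$, so $|Q\setminus N^+[v]|\le3s$. Hence $|Q\cap N^+[v]|\ge k-4s$. Since $|N^+[v]|\le d+1\le k+s$, claim 1 follows. We also get $|Q\,\triangle\,N^+[v]|\le8s$, and claim 2 follows by the triangle inequality.

Finally, a vertex of $Q\cup X$ that is not a head comes after all of $F$ and has at most $s$ non-neighbors in $F$. This proves claim 3. □

**Lemma 8** *There is an integer $\lambda=\Theta(\log^2n)$, with $\lambda\ge9$, for which the following holds. Let $p<\delta$ and $s=6\delta\le k/3$, and let $\mathcal F$ be a family of $n^{O(1)}$ $s$-cells. Whp,* **merge**$(\mathcal F,s)$ *takes $\tilde O(n+\sum_{(Q,X)\in\mathcal F}|Q\cup X|)$ work and $\tilde O(1)$ depth, and its outputs are $\lambda\delta$-cells. If (1) holds, their total weight is $O(n'\log^3n)$ whp.*

*Proof.* The graph $\Gamma$ is built by sorting and has $O(|\mathcal F|\log n)$ edges. With Lemma 3, this gives the work and depth bounds.

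For a given $Z$, two cells at distance $h$ share a bucket with probability $(1-1/(16s))^h$. This is at least $1/4$ when $h\le16s$, and it is always at most $e^{-h/(16s)}$. So whp, any two cells at distance at most $16s$ are within two steps in $\Gamma$, and any two cells adjacent in $\Gamma$ are at distance $O(s\log n)$. By Lemma 3, for a suitable $\lambda=\Theta(\log^2n)$, the following hold whp:

- (i) any two cells in one group are at distance at most $D:=(\lambda-6)\delta$;
- (ii) the cells within distance $16s$ of any given cell lie in $O(\log n)$ groups.

Let $(Q^*,X^*)$ be the output for some group. A vertex of $X^*$ lies in $Q\cup X$ for some member $(Q,X)$. It has at most $s$ non-neighbors in $Q$, and so by (i) it has at most $s+D=\lambda\delta$ non-neighbors in $Q^*$. Thus the output is a $\lambda\delta$-cell.

Now assume (1). Let $A$ be the set of vertices that are heads of at least one member of the group. By Lemma 7 and (i), we have $|A|\ge2s$, and every $v\in A$ satisfies $|N^+[v]\setminus Q^*|\le5s+D$. Each vertex of $X^*\setminus A$ lies in at least $s$ of these sets $N^+[v]\setminus Q^*$, again by Lemma 7. Double counting gives $|X^*\setminus A|\le|A|(5s+D)/s$. The weight of the output is therefore

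$$s+D+|X^*|\le|A|\left(7+\frac{2D}s\right)=O(|A|\log^2n).$$

By claim 2 of Lemma 7 and (ii), each vertex belongs to the set $A$ of only $O(\log n)$ groups. Summing over the groups gives total weight $O(n'\log^3n)$. □

**Theorem 1** *Procedure* **test**$(G,k,p)$ *uses $(p+1)^{O(1)}\,\tilde O(n+m+1.2738^p\,m/d)$ work and $(p+\log n)^{O(1)}$ depth. Any set that it returns is a $k$-clique. Whp,*

1. *if $G$ has a $k$-clique, it does not return "no";*
2. *if (1) holds, it does not abort.*

*Proof.* The vertices left unmatched by a maximal matching of $\overline G[W]$ form a clique of $G$. So do the vertices outside a vertex cover of $\overline G[W]$. Hence every returned set is a $k$-clique, and every pair $(Q,X)$ in $\mathcal F$ has a clique $Q$ with $|Q|<k$. The loop in step 4 runs at most $\log_2k$ times, because $\lambda\delta\le r/2$.

For claim 1, fix a $k$-clique $K$. It lies in $V'$, so step 2 does not return "no," and the initial cell covers $K$. Splitting keeps $K$ covered whp by Lemma 6, unless the procedure aborts or returns a $k$-clique. Merging always keeps $K$ covered. So suppose that step 5 is reached with $K\subseteq Q\cup X$.

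Since $|Q|<k$, the clique $K$ meets $X$. If $u$ is its first vertex in the coarse ordering of $G[X]$, then $K\subseteq Q\cup N^+[u]$. Unless **peel** aborts, some window $W$ contains $K$. This is the window of the first vertex of $K$ to be removed, or the last window if none is removed. Then $W\setminus K$ is a vertex cover of $\overline G[W]$ of size $|W|-k$, and step 5(b) succeeds.

For claim 2, assume (1). Step 1 and **peel** do not abort, by Lemmas 1 and 5. It remains to bound the resources used, so that the clock can be set accordingly.

In every iteration of step 4, we have $p<\delta\le r\le k$ and $r/\delta\le4\lambda$, and also $6\delta\le3k/\lambda\le k/3$. We claim that whp each iteration starts and ends with a family of $r$-cells of total weight $O(n'\log^3n)$. The initial family is a single $k$-cell of weight $k+n'\le2n'$. If the claim holds at the start of an iteration, then splitting takes $\tilde O(kn')$ work by Lemma 6. This also bounds the total size of its output. By Lemma 8, merging then takes $\tilde O(n+kn')$ work and restores the claim. Thus steps 1–4 take $\tilde O(n+m+kn')$ work and $\tilde O(1)$ depth.

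At step 5, we have $r<2\lambda(p+1)$ and $\sum_{(Q,X)\in\mathcal F}|X|=\tilde O(n')$. The graphs $G[X]$ are built as in Lemma 6, with $\tilde O(n'(k+p))$ work. By Lemmas 1 and 4, each set $N^+[u]$ has $\tilde O(p+1)$ vertices. By Lemma 5, each of the $\tilde O(n')$ calls to **peel** has $\tilde O(p+1)$ iterations and windows, costing $\tilde O((p+1)(k+p))$ apiece. Every window has at most $k+p$ vertices, so every vertex cover parameter is at most $p$. By Lemma 2, whp the entire procedure takes

$$\tilde O\big(n+m+n'(p+1)^{O(1)}(k+1.2738^p)\big)\ \text{work}\quad\text{and}\quad(p+\log n)^{O(1)}\ \text{depth}. \tag{3}$$

Setting the clock to these bounds proves claim 2, and it enforces (3) whether or not (1) holds.

Finally, $n'(k-1)\le2m$ gives $n'k\le4m$. If step 1 does not abort, then $d\le4(k-1+p)\le4k(p+1)$, and so $n'\le16(p+1)m/d$. Substituting these bounds into (3) gives the stated work. □

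We can now dispense with the promise.

**Theorem 2** *There is a Monte Carlo algorithm that, given only $G$, whp finds a maximum clique using $\tilde O(n+m+1.28^g\,m/d)$ work and $(g+\log n)^{O(1)}$ depth.*

*Proof.* For $p=0,1,\dots,n$ in turn, perform the following binary search. Start with $\ell=1$ and $h=n+1$. While $h>\ell+1$, call **test**$(G,k,p)$ with $k=\lfloor(\ell+h)/2\rfloor$. Set $h:=k$ if the answer is "no," and set $\ell:=k$ otherwise. When the search ends, if the call with $k=\ell$ returned a clique, output that clique and stop.

Whp, both claims of Theorem 1 hold for every call. By claim 1, we always have $h>\omega$. So each search ends with $\ell\ge\omega\ge2$, and any clique that is output is maximum.

If $p=g$ is reached, then (1) holds for every $k\ge\omega$. The call with the final value $k=\ell$ therefore did not abort. It did not return "no" either, so it returned a clique. Hence the algorithm stops with $p\le g$.

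There are $O((g+1)\log n)$ calls. Their total depth is $(g+\log n)^{O(1)}$, and their total work is

$$(g+1)^{O(1)}\,\tilde O\big(n+m+1.2738^g\,m/d\big).$$

We have $(g+1)^{O(1)}1.2738^g=O(1.28^g)$. If $g\le\log^2n$, then $(g+1)^{O(1)}(n+m)=\tilde O(n+m)$. Otherwise this term is $n^{O(1)}=O(1.28^g)$, and it is absorbed because $m/d\ge1$. □

Since $1.28^{2.8}<2$, we obtain the following.

**Corollary 1** *On graphs with $g\le2.8\log_2d+O(1)$, a maximum clique can be found whp using $\tilde O(n+m)$ work and polylogarithmic depth.*

## 4 Two Variants

Randomness serves only to keep the work nearly linear.

**Theorem 3** *A maximum clique can be found deterministically using $1.28^g n^{O(1)}$ work and $(g+\log n)^{O(1)}$ depth. In particular, it can be found in NC on any class of graphs with $g=O(\log n)$.*

*Proof.* Set $\lambda:=102$. In **split**, mark every vertex and find the matchings deterministically. Claim 1 of Lemma 6 then holds with certainty. Each call takes polynomial work and outputs at most $(n+1)^2$ cells. Under (1), its depth is still $\tilde O(1)$, by Lemmas 1, 4, and 5.

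Replace steps 1–3 of **merge** as follows. Join two cells if their distance is at most $16s$, and find a maximal independent set of the resulting graph. Call its members *centers*. Each center forms a group, and every other cell joins the group of an adjacent center. In step 4, take $Q^*$ to be the clique of the center. As in Lemma 8, the outputs are $17s$-cells, and $17s=\lambda\delta$.

Under (1), Lemma 7 shows that the centers have disjoint, nonempty sets of heads. Hence at most $n$ cells survive each round, and steps 1–4 of **test** take polynomial work and $\tilde O(1)$ depth. Step 5 takes $1.2738^p n^{O(1)}$ work and $(p+\log n)^{O(1)}$ depth. With the clock set to these bounds, both claims of Theorem 1 hold with certainty. The search from Theorem 2 completes the proof. □

By Proposition 1 and Theorem 3, on graphs with $g\le1$ the clique number can be computed in NC, while computing its upper bound $d+1$ is P-hard.

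Only step 5 of **test** becomes more expensive as $p$ grows. Replacing it gives a guarantee for graphs of any gap.

**Theorem 4** *For every graph, a clique of size at least $\omega-12(g+1)$ can be found whp using $\tilde O(n+m)$ work and polylogarithmic depth.*

*Proof.* Modify **test** as follows. If $k\le6(p+1)$, return a single vertex. Otherwise, replace step 5 by one more round of **split** with $\delta=p+1$, and return the clique of any resulting cell, if there is one.

In this last round $\delta\le r<2\lambda\delta$, so Lemma 6 applies. By the proof of Theorem 1, we can set the clock to $\tilde O(n+m)$ work and $\tilde O(1)$ depth, and both claims of that theorem remain true. Any clique returned has at least $k-6(p+1)$ vertices.

Run the binary search from Theorem 2 for every $p$ such that $p+1\le2n$ is a power of two, and output the largest clique seen. One of these values satisfies $g+1\le p+1\le2(g+1)$. Its search ends with $\ell\ge\omega$. Since (1) holds for $k=\ell$, that call returned a clique. Its size is at least $\ell-6(p+1)\ge\omega-12(g+1)$. □

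## 5 Conclusion

We asked whether graphs with small clique-core gap remain easy when the algorithm must run in parallel. They do. For $g\le2.8\log_2d$, a randomized algorithm needs only nearly linear work and polylogarithmic depth, and for $g=O(\log n)$ the problem is in NC. The algorithms rely on the existence of a degeneracy ordering, which limits how many substantially different large cliques a graph can have. They do not need to find that ordering.

### 5.1 Open Problems

Our deterministic algorithm compares all pairs of cells, and its work is far from linear.

**Open Problem 1** *For constant $g$, can a maximum clique be found deterministically with $\tilde O(n+m)$ work and polylogarithmic depth?*

Walteros & Buchanan (2020) also discuss the sharper bound $\omega\le c+2$, where $c$ is the community degeneracy. That bound comes from an ordering of the edges, whereas Lemmas 4, 5, and 7 rely on vertex degrees.

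**Open Problem 2** *Is maximum clique in NC on graphs for which $c+2-\omega$ is bounded?*
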